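\documentclass[twocolumn,prl]{revtex4}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}_4}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sens}{\mathcal{S}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{A Constant Gap in Local Loss between Shallow Quantum Circuits and All Noise-Stable Classical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We separate constant-depth quantum circuits from every noise-stable classical model on a classification task scored by a local loss. For each $\epsilon>0$ we construct a task of size $n$ whose loss is the fraction of violated constraints in a bounded-degree system of parity checks. Samples are uniform over a linear code and are generated locally from a random seed. A constant-depth Clifford circuit, whose wiring is not geometrically local, has \textit{zero} loss. A classical model has loss at least $1/2-\epsilon-o(1)$, essentially that of random guessing, whenever flipping each seed bit with probability $n^{-1/5}$ changes a vanishing fraction of its output on average. This covers bounded-connectivity networks up to a small multiple of logarithmic depth, constant-depth AND/OR circuits up to a subexponential size, and networks of \textit{arbitrary} depth and connectivity with Lipschitz constant at most $n^{1/11}$. Under noise of rate $p$, stochastic or adversarial, the quantum loss is $O_\epsilon(p)$, and no decoding is performed. We use no complexity assumption. The construction starts from the recent good quantum locally testable codes with transversal $T$ gates, for which we prove one further expansion property.
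\end{abstract}
\maketitle

Shallow quantum circuits provide one of the few settings in which a quantum advantage can be proved outright \cite{BGK}. Zhang, Gong, Li and Deng \cite{ZGLD} brought this advantage to supervised learning. They gave a classification task that a constant-depth quantum circuit represents exactly and that a neural network of bounded connectivity and small depth almost never gets right. Their loss counts a label as wrong if any of its constraints fails. They showed that the advantage for their task then disappears at constant noise, and they asked for a noise-tolerant separation without error correction and for a separation from networks of unbounded connectivity. In practice, however, a model is rarely scored in this all-or-nothing way. It is scored by an average of local terms, and local terms are also what keep shallow variational circuits trainable \cite{Cerezo}. This leads to a more basic question: is the advantage of shallow quantum circuits visible at all in a local loss?

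The known separations between circuit classes rest on global constraints, such as a parity along a long path \cite{BGK,LeGall,CSV,BKST}. Their noise-tolerant versions use error-correcting encodings \cite{BGKT,CCK,CKP}, and the corruption-tolerant version of Ref.~\cite{HL} also has global constraints. With such constraints, lower bounds now reach restricted threshold circuits \cite{HMOS}, circuits with modular gates \cite{RS1,RS2} and restricted language models \cite{LLM}. Locally checkable problems with a quantum advantage are known in distributed computing \cite{Balliu,FLS}, but they demand exact solutions and confine the classical algorithm to the communication graph. For local objective functions, shallow quantum circuits have been compared with particular classical algorithms, with mixed results \cite{Hastings,Apte}. To our knowledge, no published result gives a constant gap in a local loss even against all classical circuits of constant depth and bounded fan-in.

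Here we obtain a gap of $0$ versus $1/2-\epsilon$, which is essentially the largest possible for parity checks. The classical side needs no restriction on depth, size or wiring. We only require noise stability, the kind of property through which broad classes of algorithms are ruled out in random optimization \cite{Gamarnik}. The result gives answers to both questions of Ref.~\cite{ZGLD}. It also makes the advantage testable by reading a constant number of bits of one sample and its label.

\textit{Notations.---}A task consists of a distribution of samples $x$, a label length $m$, and a list of checks. Each check prescribes the parity of a few bits of the label $y\in\F^m$ as a function of a few bits of $x$. The loss $\ell(x,y)$ is the fraction of violated checks. A classical model is any function $f$ from samples to labels, possibly depending on internal randomness, and its loss is $\LL(f)=\EE\,\ell(x,f(x))$. A uniformly random label satisfies each nontrivial check with probability $1/2$.

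Our samples have the form $x=x(z)$, where the seed $z\in\F^n$ is uniform and $x(\cdot)$ is a sparse linear map. Models see $x$ and never $z$. A \emph{$\rho$-correlated pair} consists of $x=x(z)$ and $x'=x(z')$, where $z'$ is obtained from $z$ by flipping each bit independently with probability $\rho$. Writing $|\cdot|$ for Hamming weight, we define the sensitivity
\begin{align}
\Sens(f)=\frac1m\,\EE\,|f(x)+f(x')|,\qquad \rho=n^{-1/5},
\end{align}
with the same internal randomness in both evaluations. A family of models is \emph{noise-stable} if $\Sens(f)\to0$.

\textit{Separation for noiseless quantum circuits.---}Our main result is the following.

\begin{theorem}\label{thm:main}
There are constants $C,c>0$ such that, for every $\epsilon\in(0,1/2)$, there is an infinite family of tasks with $\Theta(n)$ sample bits and $m=\Theta(n)$ label bits that has the following properties. Each check involves $O_\epsilon(1)$ bits, and each bit enters $O_\epsilon(1)$ checks.

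(a) A classically controlled Clifford circuit of constant depth and size $O(n)$ has zero loss on every sample.

(b) Every classical model satisfies
\begin{align}
\LL(f)\geq \tfrac12-\epsilon-C\sqrt{\Sens(f)}-o(1).
\end{align}

(c) If, for each value of the internal randomness, every bit of $f(x)$ depends on at most $K$ bits of $x$, then
\begin{align}
\Pr\big[\ell(x,f(x))<\tfrac12-\epsilon\big]\leq 2\exp\Big(-\frac{cn}{K^4\log^3n}\Big).
\end{align}
\end{theorem}

Part (c) shows that a network of bounded connectivity needs depth $\Omega(\eta\log n)$ to beat random guessing by $\epsilon$, even with probability $\exp(-n^{1-\eta})$. This has the same form as the bound of Ref.~\cite{ZGLD}, but it excludes approximately correct labels as well as correct ones. Part (b) reaches models of unbounded connectivity.

\begin{corollary}\label{cor:models}
Each of the following models has loss at least $1/2-\epsilon-o(1)$.

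(i) Any network, of arbitrary depth, width and connectivity, that computes a map $F(x)\in[0,1]^m$ with Euclidean Lipschitz constant at most $n^{1/11}$ and sets label bit $j$ to $1$ independently with probability $F_j(x)$.

(ii) Any network in which each label bit is an arbitrary function of at most $n^{1/11}$ linear threshold functions of $x$, with unrestricted fan-in and weights.

(iii) Any AND/OR/NOT circuit of unbounded fan-in, constant depth $d$ and size at most $\exp(n^{1/(6d+6)})$.
\end{corollary}

Some restriction on the classical model is necessary. One layer of unbounded parity gates, followed by a bounded-fan-in circuit of constant depth, solves the task. In particular, the logarithmic depth bound is optimal up to a constant factor.

Theorem~\ref{thm:main} follows from a structural statement about \emph{all} functions: a classical labeling can have small loss only by being chaotic.

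\begin{theorem}\label{thm:chaos}
There are constants $\alpha,c>0$ such that the following holds for the tasks of Theorem~\ref{thm:main} and all large $n$. Let $f$ be any function, and let $x,x'$ be $\rho$-correlated with $1/n\leq\rho\leq\alpha/2$. The probability that both $\ell(x,f(x))$ and $\ell(x',f(x'))$ are below $1/2-\epsilon$, and that also $|f(x)+f(x')|\leq\alpha n$, is at most $2\exp(-c\rho^4n/\log^3n)$.
\end{theorem}

\begin{proof}[Idea of the proofs]
Complete proofs are in the Supplementary Materials. Take a CSS code with $X$-check matrix $H$, and conjugate its $X$-checks by the phase gates $S^z$. The sample tells each check how it has been rotated, up to local $Z$-stabilizers. It therefore hides $z$ up to a group $G$ of transversal phase gates of the code. The quantum circuit measures the rotated checks on $|0^n\rangle$. Its outcomes give $H\zeta$ modulo $4$, where $\zeta\in\Z^n$ is a random lift of $z$. Local relations among the rows of $H$ supply the checks of the task.

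A classical model has to select one outcome for each sample. An expansion property of the relations lets us round a nearly correct selection to a correct one. If that selection is stable, local testability lets us follow $\zeta$ along a walk of seeds. The code distance ensures that the result does not change when the walk is deformed. Walks that return to the same sample then produce a nearly additive lift of $G$ from $\F$ to $\Z$. No such lift exists, because $S^2=Z$ and the squares of the gates in $G$ include linearly many independent logical operators.
\end{proof}

The codes we use are those of Hsin and Zhu \cite{HZ}, which build on the good quantum locally testable codes of Gay and Jeronimo \cite{GJ} and on Refs.~\cite{DLV,LLHL}. Section~\ref{sec:codes} lists exactly what we quote from Refs.~\cite{HZ,GJ} and proves the missing expansion property. Arithmetic modulo $4$ also underlies the tasks of Refs.~\cite{BGK,BKST}, and cohomological accounts of contextuality appear in Ref.~\cite{Okay}. The idea of hiding a product space behind a quotient to create a cohomological obstruction is familiar from ergodic theory \cite{Popa}. The new step is to turn such an obstruction into a bound that needs stability only on average, and only on a tiny fraction of pairs.

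\textit{Noisy quantum circuits.---}Since the loss is local, noise tolerance requires no further construction.

\begin{theorem}\label{thm:noise}
For each $\epsilon$ there is a constant $C_\epsilon$ such that the circuit of Theorem~\ref{thm:main}, with its raw measurement outcomes as the label, satisfies the following on every sample. Under depolarizing noise of rate $p$ on each qubit at each step, its expected loss is at most $C_\epsilon p$. Under arbitrary faults at a set of at most $pn$ locations, which may be chosen as a function of the sample, its loss is at most $C_\epsilon p$ with certainty.
\end{theorem}

\begin{proof}[Idea of the proof]
A check can fail only if its backward light cone, which has constant size, contains a fault.
\end{proof}

Below a constant noise rate, the noisy circuit therefore beats every noise-stable classical model by a constant margin. The code shapes the task, but neither the device nor the verifier decodes anything. This is consistent with the no-go theorem for Clifford tasks in Ref.~\cite{ZGLD}, which concerns the probability that the entire label is correct.

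The long-range wiring cannot be avoided. For a constant-depth circuit on a lattice of fixed dimension, delete the gates that cross the boundaries of blocks of side $k$, as in Ref.~\cite{ZGLD}. If the checks have bounded degree and their number is proportional to the number of qubits, this affects only an $O(1/k)$ fraction of them. What remains can be sampled classically with connectivity depending only on $k$. So a lattice admits no gap that is uniform over all constant connectivities.

\textit{Outlook.---}Our separation concerns representation power, and it leaves sample complexity and training time open. The constants inherited from the codes are very large, so an experiment would need much smaller codes with the four properties in Definition~\ref{def:suitable}. We do not know whether the sample distribution can be made uniform over all strings. It is also open whether the rate $n^{-1/5}$ can be lowered to nearly $1/n$; our proof works down to about $n^{-1/4}$. Finally, parity gates solve our task, and it would be interesting to find a local loss with a constant gap against circuits that contain them.

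\clearpage
\onecolumngrid
\setcounter{secnumdepth}{1}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thedefinition}{S\arabic{definition}}
\renewcommand{\theproposition}{S\arabic{proposition}}
\renewcommand{\thefact}{S\arabic{fact}}

\begin{center}
{\large\bf Supplementary Materials for:\\ A Constant Gap in Local Loss between Shallow Quantum Circuits and All Noise-Stable Classical Models}
\end{center}

Section~\ref{sec:task} builds the task and the quantum circuit from a code with four properties. Section~\ref{sec:exact} shows that every exactly correct labeling is chaotic. Sections~\ref{sec:proofs} and~\ref{sec:noise} deduce the results of the main text, and Sec.~\ref{sec:codes} shows that the required codes exist. Throughout, $n$ is sufficiently large. The letters $C$ and $c$ denote positive constants that depend only on the code family and may change from line to line. We write $\wedge$ for the coordinatewise product.

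\section{The Classification Task and the Quantum Circuit}\label{sec:task}

Consider a CSS code on $n$ qubits. Let $H\in\{0,1\}^{m\times n}$ be its $X$-check matrix, and let $L\subseteq\F^n$ be the kernel of its $Z$-check matrix. We identify a row $g$ of $H$ with its support. Every row lies in $L$, and the $Z$-stabilizers form the space $L^\perp\subseteq\ker H$. Put
\begin{align}
G=\{a\in\F^n:\ a\wedge g\in L^\perp\text{ for every row }g\}.
\end{align}

\begin{definition}\label{def:suitable}
A family of CSS codes is \emph{suitable} if there are constants $\beta\in(0,1)$, $\kappa\geq1$, $\Delta$ and binary matrices $A$ with $AH=0$ such that $H$ and $A$ have $\Theta(n)$ rows, their rows and columns have weight at most $\Delta$, and the following hold.
\begin{itemize}
\item[(C1)] Every $v\in\ker H\setminus L^\perp$ has $|v|\geq\beta n$.
\item[(C2)] Every $\sigma\in\im H$ equals $Hw$ for some $w$ with $|w|\leq\kappa|\sigma|$.
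\item[(C3)] The space $G/(G\cap L^\perp)$ has dimension $r\geq\beta n$.
\item[(C4)] Every $\sigma\in\F^m$ with $|\sigma|\leq\beta n$ lies within distance $\kappa|A\sigma|$ of $\im H$.
\end{itemize}
\end{definition}

These conditions express, in order, linear distance, local testability, many transversal phase gates, and expansion of the relations among the checks. The rows of $A$ are the metachecks of single-shot error correction \cite{Campbell}.

\begin{proposition}\label{prop:exist}
A suitable family with $n\to\infty$ exists.
\end{proposition}

We prove this in Sec.~\ref{sec:codes}, and until then we fix such a family.

For each row $g$, let $V_g$ be the space of vectors of $L^\perp$ supported in $g$. Fix a linear projection $\pi_g$ of $\F^{g}$ with kernel $V_g$. The sample generated by a seed $z$ is
\begin{align}
x(z)=(x_g)_g,\qquad x_g=\pi_g(z\wedge g).
\end{align}
The map $z\mapsto x(z)$ is linear and has kernel $G$. Each sample bit depends on at most $\Delta$ seed bits, and each seed bit affects at most $\Delta$ of the blocks $x_g$. The vector $p_g=z\wedge g+x_g$ lies in $V_g\subseteq L^\perp$. It has even weight because $g\in L$. We may therefore define
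\begin{align}
y^0(z)_g=\tfrac12\big(|z\wedge g|-|x_g|\big)\bmod 2 .
\end{align}
Let $P_g(x)=i^{|x_g|}X^gZ^{x_g}$. This observable acts on each qubit of $g$ as $X$ or $Y$, according to the corresponding bit of $x_g$.

\begin{lemma}\label{lem:quantum}
For $x=x(z)$ the observables $P_g(x)$ commute. Measuring them on $|0^n\rangle$ gives outcomes $(-1)^{y_g}$ with $y$ uniform on
\begin{align}
Y(x)=y^0(z)+\im H .
\end{align}
In particular, this set depends only on $x$. The measurement can be performed by a classically controlled Clifford circuit of constant depth and size $O(n)$.
\end{lemma}

\begin{proof}
Since $SXS^\dagger=Y$, we have $S^zX^gS^{-z}=i^{|z\wedge g|}X^gZ^{z\wedge g}$. Hence
\begin{align}
P_g(x)=(-1)^{y^0(z)_g}\,(S^zX^gS^{-z})\,Z^{p_g}.
\end{align}
The operators $S^zX^gS^{-z}$ commute with one another. Each $Z^{p_g}$ commutes with all of them, because $p_g\in L^\perp$, and it fixes $|0^n\rangle$. The operator $S^z$ also fixes $|0^n\rangle$. So $y+y^0(z)$ is distributed as the outcome of measuring all the $X^g$ on $|0^n\rangle$, which is $Hw$ for a uniform $w$.

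To measure $P_g(x)$, prepare an ancilla in $|+\rangle$. Apply a controlled-$X$ or controlled-$Y$ gate to each qubit of $g$, as selected by one sample bit, and measure the ancilla in the $X$ basis. The rows can be split into at most $\Delta^2$ classes with disjoint supports, and each class is handled in parallel.
\end{proof}

We call the elements of $Y(x)$ \emph{valid} labels. By the definition of $y^0$, a label $y$ is valid for $x(z)$ exactly when
\begin{align}\label{eq:lift}
\big(|x_g|+2y_g\big)_g\equiv H\zeta\pmod 4\quad\text{for some }\zeta\in\Z^n\text{ with }\zeta\equiv z\pmod 2 .
\end{align}

Because $AH=0$, every valid label satisfies $Ay=b(x)$, where $b(x)=Ay^0(z)$. These constraints are local. For a row $j$ of $A$, the $X$-parts cancel in the product $\prod_{g\in j}P_g(x)$, and $(-1)^{b(x)_j}$ is the eigenvalue of this product on $|0^n\rangle$. So $b(x)_j$ depends only on the blocks $x_g$ with $g\in j$. Let
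\begin{align}
v(x,y)=|Ay+b(x)|
\end{align}
be the number of violated rows. A standard amplification \cite{NN} turns it into the loss.

\begin{lemma}\label{lem:amplify}
For all $\gamma,\epsilon>0$ there is a list of $\Theta_{\gamma,\epsilon}(n)$ checks, each involving $O_{\gamma,\epsilon}(1)$ bits and with each bit in $O_{\gamma,\epsilon}(1)$ checks, such that $\ell(x,y)=0$ for valid $y$, and $\ell(x,y)\geq1/2-\epsilon$ whenever $v(x,y)>\gamma n$.
\end{lemma}

\begin{proof}
If $v(x,y)>\gamma n$, then at least a fraction $\gamma'=c\gamma$ of the rows is violated. Place a regular expander of constant degree on the rows, with nontrivial normalized eigenvalues at most $\gamma'/2$ in absolute value. A check is specified by a walk with $k$ steps and a subset of its $k+1$ positions. It is the sum of the equations $(Ay)_j=b(x)_j$ at those positions. If the walk visits a violated row, exactly half of its subsets give violated checks. A random walk avoids all violated rows with probability at most $(1-\gamma'/2)^k$ \cite{HLW}. Choose $k$ so that this is at most $2\epsilon$.
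\end{proof}

The task of Theorem~\ref{thm:main} uses these checks, with a constant $\gamma$ that is fixed in Sec.~\ref{sec:proofs} and does not depend on $\epsilon$. Lemmas~\ref{lem:quantum} and~\ref{lem:amplify} prove Theorem~\ref{thm:main}(a).

\section{Valid Labelings Are Chaotic}\label{sec:exact}

This section uses only (C1)--(C3). Let $\varphi$ be any function with $\varphi(x)\in Y(x)$ for every sample $x$, and define
\begin{align}
\Phi(z)=\big(|x_g|+2\varphi(x)_g\big)_g\in\Z^m,\qquad x=x(z).
\end{align}
Fix $\alpha_1>0$ so small that $\alpha_2=\alpha_1(1+\kappa(1+\Delta))<\beta/4$. Call a pair of seeds $(z,z')$ \emph{short} if $|z+z'|\leq\alpha_1n$ and the vectors $\Phi(z)$ and $\Phi(z')$ differ in at most $\alpha_1n$ places. Shortness is symmetric, and it is preserved when an element of $G$ is added to both seeds.

\begin{proposition}\label{prop:exact}
Let $1/n\leq\rho\leq1/4$. The probability $p_s$ that a $\rho$-correlated pair of seeds is short is at most $\exp(-c\rho^4n/\log^3n)$.
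\end{proposition}

The proof has three steps. We lift short pairs to a covering space, show that many closed walks lift to closed walks, and derive a contradiction with additive combinatorics unless $p_s$ is tiny.

\textit{The covering space.---}Let $\widehat Z=\Z^n/2L^\perp$. Reduction modulo $2$, written $\zeta\mapsto\bar\zeta$, is well defined on $\widehat Z$. So is the map $\zeta\mapsto H\zeta\in\Z^m$, because $L^\perp\subseteq\ker H$. Define
\begin{align}
\Sigma=\{\zeta\in\widehat Z:\ H\zeta=\Phi(\bar\zeta)\},\qquad
E=\{s\in\widehat Z:\ \bar s\in G,\ Hs=0\}.
\end{align}
By Eq.~\eqref{eq:lift}, every seed $z$ has a point of $\Sigma$ above it, and we fix one, $\zeta_z$. Since $\Phi(z)$ depends only on $x(z)$, the abelian group $E$ acts freely on $\Sigma$ by translation. Its orbits are exactly the sets of points lying above a common sample. Call an element of $\widehat Z$ \emph{small} if it has a representative with at most $\alpha_2n$ nonzero entries.

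\begin{lemma}\label{lem:cover}
Let $(z,z')$ be short and let $\zeta\in\Sigma$ lie above $z$. There is a unique $\zeta'\in\Sigma$ above $z'$ such that $\zeta'-\zeta$ is small. Consequently a walk with short steps has a unique lift from any point above its start. Two such walks of length two with the same endpoints have lifts with the same endpoint, if the lifts start at the same point.
\end{lemma}

\begin{proof}
Regard $u=z+z'$ as a $0/1$ vector in $\Z^n$. We have $\zeta_{z'}-\zeta-u=2w'$ for some binary $w'$, and so
\begin{align}
2Hw'=\Phi(z')-\Phi(z)-Hu .
\end{align}
Thus the binary vector $Hw'$ has weight at most $(1+\Delta)\alpha_1n$. By (C2), it equals $Hw$ with $|w|\leq\kappa(1+\Delta)\alpha_1n$. The point $\zeta'=\zeta+u+2w$ lies in $\Sigma$ above $z'$, and $\zeta'-\zeta$ is small.

Now suppose that two points of $\Sigma$ above the same seed differ by a signed sum of at most four small elements. Their difference has a representative $2v$ with $v\in\ker H$ and $|v|\leq4\alpha_2n<\beta n$. By (C1), $v\in L^\perp$, so the two points coincide. This proves uniqueness and the last claim.
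\end{proof}

Let $Q(z,z')=\rho^{|z+z'|}(1-\rho)^{n-|z+z'|}$ be the noise kernel. Let $W(z,z')$ equal $Q(z,z')$ on short pairs and $0$ on all other pairs. Define a matrix on $\Sigma$ by setting $\widetilde W(\zeta,\zeta')=W(\bar\zeta,\bar\zeta')$ if $\zeta'-\zeta$ is small, and $0$ otherwise. It is symmetric, entrywise nonnegative and invariant under $E$.

Put $M=\lceil\rho^{-1}\ln n\rceil$. The entries of $Q^j$ have the form $2^{-n}\prod_{i=1}^n(1\pm(1-2\rho)^j)$, and $(1-2\rho)^M\leq n^{-2}$. Hence
\begin{align}\label{eq:mix}
\tfrac12\,2^{-n}\leq Q^j(z,z')\leq 2\cdot2^{-n}\qquad(j\geq M).
\end{align}

\textit{Closed walks.---}Short pairs may be very rare, so a union bound cannot produce a surface made of them. We use positivity instead.

\begin{lemma}\label{lem:walks}
There is $B=O(\rho^{-4}\log^3n)$ such that
\begin{align}
\sum_{z\in\F^n}\widetilde W^{8M}(\zeta_z,\zeta_z)\geq\frac{p_s^{B}}{2e}.
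\end{align}
\end{lemma}

\begin{proof}
We may assume that $p_s>0$. Let $N=4M$, and let $\mu$ be the law of the walk $\omega=(z_0,\dots,z_N)$ with uniform start and kernel $Q$. Let $\Omega$ be the set of walks whose steps are all short. Since $W$ is symmetric and $N$ is even, Jensen's inequality for its spectral measure gives
\begin{align}
\mu(\Omega)=2^{-n}\mathbf 1^{\mathsf T}W^N\mathbf 1\geq\big(2^{-n}\mathbf 1^{\mathsf T}W\mathbf 1\big)^N=p_s^N .
\end{align}

Let $\Pi_0$ resample all interior points $z_i$ with even $i$ from their conditional law given the other points. Let $\Pi_1$ do the same for odd $i$. Both are orthogonal projections on $L^2(\mu)$. Draw $\omega$ from $\mu$, apply the three updates $\Pi_0,\Pi_1,\Pi_0$ a total of $J$ times, and call the result $\omega'$. The endpoints never move.

\emph{The chain stays in $\Omega$ with a controlled probability.} Let $I$ be multiplication by the indicator $1_\Omega$. The operator $R=I\Pi_0I\Pi_1I\Pi_0I$ is positive semidefinite. Two applications of the Cauchy--Schwarz inequality give
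\begin{align}
\langle1_\Omega,R1_\Omega\rangle=\|\Pi_1I\Pi_01_\Omega\|^2\geq\langle1_\Omega,\Pi_01_\Omega\rangle^2=\|\Pi_01_\Omega\|^4\geq\mu(\Omega)^4 .
\end{align}
By Jensen's inequality, the probability that the chain is in $\Omega$ at all times is
\begin{align}
\langle1_\Omega,R^J1_\Omega\rangle\geq\mu(\Omega)^{3J+1}\geq p_s^{N(3J+1)}.
\end{align}
An update from $\Omega$ to $\Omega$ replaces some subwalks of length two by others with the same endpoints. By Lemma~\ref{lem:cover}, it preserves the endpoint of the lift that starts at $\zeta_{z_0}$. Let $\mathcal C$ be the event that $\omega,\omega'\in\Omega$ and that their lifts end at the same point. We have shown that
\begin{align}\label{eq:stay}
\Pr[\mathcal C]\geq p_s^{N(3J+1)}.
\end{align}

\emph{The chain mixes.} The $n$ coordinates of the walk evolve independently. Write one coordinate as a string of signs $\xi_0,\dots,\xi_N$. When $\xi_i$ is resampled, its conditional mean is $\theta(\xi_{i-1}+\xi_{i+1})/2$, where
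\begin{align}
\theta=\frac{1-2\rho}{1-2\rho+2\rho^2}\leq1-2\rho^2 .
\end{align}
Two copies with the same endpoints can therefore be coupled so that a resampled site disagrees with probability at most $\theta$ times the average disagreement probability of its two neighbors. Since $(\Pi_0\Pi_1\Pi_0)^J=\Pi_0(\Pi_1\Pi_0)^J$, every site disagrees at the end with probability at most $\theta^{2J}$.

So from any start, the final string is within total variation distance $N\theta^{2J}$ of its law conditioned on the endpoints. That law gives every string with these endpoints probability at least $\rho^N$. Choose $J=O(\rho^{-3}\log^2n)$ such that $N\theta^{2J}\leq\rho^N/n$. Multiplying over the coordinates, we obtain
\begin{align}
\Pr[\omega'\mid\omega]\leq(1+1/n)^n\,\mu(\omega'\mid z_0,z_N)\leq e\,\mu(\omega'\mid z_0,z_N).
\end{align}

The total $Q$-weight of the walks in $\Omega$ that start at $z$ and whose lifts end at $\zeta'$ is $\widetilde W^N(\zeta_z,\zeta')$. Using Eq.~\eqref{eq:mix}, we get
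\begin{align}
\Pr[\mathcal C]\leq e\sum_{z}\sum_{\zeta'\in\Sigma}2^{-n}\frac{\widetilde W^N(\zeta_z,\zeta')^2}{Q^N(z,\bar\zeta')}\leq2e\sum_z\widetilde W^{2N}(\zeta_z,\zeta_z).
\end{align}
Comparing this with Eq.~\eqref{eq:stay} proves the lemma with $B=N(3J+1)$.
\end{proof}

\textit{No nearly additive lift.---}For a real function $h$ on $E$, let $\widehat h(\psi)=\sum_sh(s)\psi(s)$, where $\psi$ ranges over the characters of $E$. Define
\begin{align}
\|h\|_U^4=\sum_{s\in E}(h*h)(s)^2=\frac1{|E|}\sum_\psi|\widehat h(\psi)|^4 .
\end{align}
The second expression shows that $\|\cdot\|_U$ is a norm. For an indicator function, $\|1_S\|_U^4$ is the additive energy of $S$.

We use two standard theorems on finite subsets of an abelian group \cite{TV}. The Balog--Szemer\'edi--Gowers theorem states that a set $S$ with energy at least $\eta|S|^3$ has a subset $S'$ with $|S'|\geq c\eta^{C}|S|$ and $|S'+S'|\leq C\eta^{-C}|S'|$, for absolute constants $c$ and $C$. Pl\"unnecke's inequality states that $|S'+S'|\leq K|S'|$ implies $|S'+S'+S'|\leq K^3|S'|$.

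\begin{lemma}\label{lem:energy}
Let $h\geq0$ be a function on $E$ such that $\sum_{s:\bar s=a}h(s)\leq2/|G|$ for every $a\in G$. If $\|h\|_U^4\geq\eta/|G|$ with $0<\eta\leq1$, then $\eta\leq C2^{-cr}$.
\end{lemma}

\begin{proof}
Form a random set $S\subseteq E$ by choosing at most one element above each $a\in G$, taking $s$ with probability $h(s)|G|/2$. Then $\EE1_S=h|G|/2$. By convexity of the norm, some outcome $S$ has energy at least $\eta|G|^3/16$. The map $s\mapsto\bar s$ is injective on $S$, so $|S|\leq|G|$. The energy is at most $|S|^3$, so $|S|\geq\eta|G|/16$. The two theorems above give $S'\subseteq S$ with
\begin{align}
|S'|\geq c\eta^C|G|,\qquad|S'+S'+S'|\leq C\eta^{-C}|S'| .
\end{align}

Let $D=\{2s:s\in S'\}$. We have $2s=2s'$ in $\widehat Z$ exactly when $\bar s+\bar s'\in L^\perp$. Hence
\begin{align}
|D|\geq|S'|/|G\cap L^\perp|\geq c\eta^C2^r .
\end{align}
The elements of $D$ reduce to zero modulo $2$, whereas those of $S'$ have distinct reductions. Therefore $|S'+D|=|S'||D|$. Since $S'+D\subseteq S'+S'+S'$, we conclude that $c\eta^C2^r\leq C\eta^{-C}$.
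\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
For each of the $2^n/|G|$ samples $x$, fix a point $\zeta_x\in\Sigma$ above it. Define
\begin{align}
h(s)=\sum_x\widetilde W^{2M}(\zeta_x,\zeta_x+s),\qquad s\in E .
\end{align}
Lifts are unique and $W\leq Q$ entrywise. So Eq.~\eqref{eq:mix} gives, for each $a\in G$,
\begin{align}
\sum_{s:\bar s=a}h(s)\leq\sum_xQ^{2M}(\bar\zeta_x,\bar\zeta_x+a)\leq\frac2{|G|}.
\end{align}

For a character $\psi$ of $E$, define a matrix on samples by
\begin{align}
W_\psi(x,x')=\sum_s\widetilde W(\zeta_x,\zeta_{x'}+s)\psi(s).
\end{align}
Because $\widetilde W$ is symmetric and $E$-invariant, $W_\psi$ is Hermitian, and $W_\psi^j$ is given by the same formula with $\widetilde W^j$ in place of $\widetilde W$. Thus $\widehat h(\psi)=\Tr W_\psi^{2M}$. The matrix $W_\psi^{2M}$ is positive semidefinite, so $\widehat h(\psi)^4\geq\Tr W_\psi^{8M}$. Averaging over $\psi$ yields
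\begin{align}
\|h\|_U^4\geq\sum_x\widetilde W^{8M}(\zeta_x,\zeta_x)=\frac1{|G|}\sum_z\widetilde W^{8M}(\zeta_z,\zeta_z)\geq\frac{p_s^B}{2e|G|},
\end{align}
where the last step is Lemma~\ref{lem:walks}. Lemma~\ref{lem:energy} and (C3) now give $p_s^B\leq C2^{-c\beta n}$. Hence $p_s\leq\exp(-cn/B)$ for large $n$.
\end{proof}

\section{Proofs of Theorems 1 and 2 and of Corollary 1}\label{sec:proofs}

Fix $\alpha,\gamma>0$ with $(1+\Delta)\alpha+4\kappa\gamma\leq\alpha_1$. Recall that $\alpha_1<\beta/4$. For a deterministic model $f$, call a sample $x$ \emph{good} if $v(x,f(x))\leq\gamma n$. By Lemma~\ref{lem:amplify}, every sample with $\ell(x,f(x))<1/2-\epsilon$ is good.

A label that violates few rows need not be close to a valid label. However, such labels form well-separated clusters, as in Ref.~\cite{ABN}, and this is enough for our purpose.

\begin{lemma}\label{lem:round}
For every $f$ there is a valid labeling $\varphi$ with the following property. If $x=x(z)$ and $x'=x(z')$ are good, $|z+z'|\leq\alpha n$ and $|f(x)+f(x')|\leq\alpha n$, then $(z,z')$ is short for $\varphi$.
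\end{lemma}

\begin{proof}
Let $e(x)=f(x)+Y(x)$, which is a coset of $\im H$. Write $\|\cdot\|$ for the least weight in a coset. The matrix $A$ is constant on cosets, and $|Ae(x)|=v(x,f(x))$. For good $x$ and $x'$, property (C4) therefore shows that $\|e(x)+e(x')\|$ is either at most $2\kappa\gamma n$ or greater than $\beta n$. Since $4\kappa\gamma\leq\beta$, the first alternative is an equivalence relation on good samples.

In each class, fix a sample $x_0$ and a vector $\nu_0\in e(x_0)$. For $x$ in this class, choose $\nu(x)\in e(x)+e(x_0)$ of weight at most $2\kappa\gamma n$, and put
\begin{align}
\varphi(x)=f(x)+\nu_0+\nu(x)\in Y(x).
\end{align}
On samples that are not good, let $\varphi$ be any valid label.

Now let $z$ and $z'$ be as in the statement. The vectors $y^0(z)$ and $y^0(z')$ differ in at most $\Delta\alpha n$ places, so $\|e(x)+e(x')\|\leq(1+\Delta)\alpha n\leq\beta n$. Thus $x$ and $x'$ lie in the same class, and $|\varphi(x)+\varphi(x')|\leq(\alpha+4\kappa\gamma)n$. At most $\Delta\alpha n$ blocks $x_g$ change, so $\Phi(z)$ and $\Phi(z')$ differ in at most $\alpha_1n$ places.
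\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
For $\rho\leq\alpha/2$, the Chernoff bound gives $\Pr[|z+z'|>\alpha n]\leq e^{-\alpha n/6}$. Lemma~\ref{lem:round} and Proposition~\ref{prop:exact} then give
\begin{align}\label{eq:chaos}
\Pr\big[x,x'\text{ are good and }|f(x)+f(x')|\leq\alpha n\big]\leq2\exp(-c\rho^4n/\log^3n).
\end{align}
This implies the theorem.
\end{proof}

Property (C4) entered only through Lemma~\ref{lem:round}. If ``good'' instead means that $f(x)$ is within Hamming distance $\gamma n$ of $Y(x)$, we can take $\varphi(x)$ to be a nearest valid label. Equation~\eqref{eq:chaos} then follows from (C1)--(C3) alone.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Fix the internal randomness. Let $\chi$ be the indicator of the seeds whose sample is good, and let $q=\EE\chi$. We use the inner product of the uniform measure. The operator $Q$ is positive semidefinite and fixes the constant functions, so
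\begin{align}
\Pr[x,x'\text{ are good}]=\langle\chi,Q\chi\rangle\geq q^2 .
\end{align}

For (b), take $\rho=n^{-1/5}$. Equation~\eqref{eq:chaos} gives
\begin{align}
q^2\leq\Pr\big[|f(x)+f(x')|>\alpha n\big]+o(1),
\end{align}
with an error term that does not depend on $f$. Averaging over the internal randomness and applying Markov's inequality, we get $(\EE q)^2\leq C\Sens(f)+o(1)$. Part (b) follows because $\LL(f)\geq(1/2-\epsilon)(1-\EE q)$.

For (c), each label bit depends on a set $T$ of at most $\Delta K$ seed bits. Write $Q=Q_T\otimes Q_{T^c}$. Both factors are positive semidefinite and $Q_T\preceq\mathrm{Id}$. Hence
\begin{align}
\Pr[x,x'\text{ are good},\ z|_T=z'|_T]=(1-\rho)^{|T|}\langle\chi,(\mathrm{Id}\otimes Q_{T^c})\chi\rangle\geq(1-\rho)^{|T|}\langle\chi,Q\chi\rangle .
\end{align}
So, conditioned on both samples being good, each label bit changes with probability at most $\Delta K\rho$. Take $\rho=c_1/K$, with a constant $c_1\leq\alpha/2$ so small that $m\Delta c_1\leq\alpha n/2$. If $\rho<1/n$, the claim is trivial. Otherwise Markov's inequality shows that $|f(x)+f(x')|\leq\alpha n$ with conditional probability at least $1/2$. Equation~\eqref{eq:chaos} then gives $q^2/2\leq2\exp(-cn/(K^4\log^3n))$. Take square roots and average over the internal randomness.
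\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
By Theorem~\ref{thm:main}(b), it suffices to show that $\Sens(f)\to0$. Let $\rho=n^{-1/5}$.

(i) Generate label bit $j$ by comparing $F_j(x)$ with a uniform threshold in $[0,1]$, and treat the thresholds as the internal randomness. Since $\EE|x+x'|\leq C\rho n$,
\begin{align}
m\,\Sens(f)=\EE\|F(x)-F(x')\|_1\leq\sqrt m\,n^{1/11}\sqrt{C\rho n}=o(n).
\end{align}

(ii) Each sample bit is a real polynomial of degree at most $\Delta$ in the seed bits. A linear threshold function of $x$ is therefore a polynomial threshold function of $z$ of degree at most $\Delta$. By Kane's theorem \cite{Kane}, its value changes with probability $\sqrt\rho\,(\log(1/\rho))^{O_\Delta(1)}$. A union bound over $n^{1/11}$ such functions gives $o(1)$.

(iii) As a function of $z$, each label bit is computed in depth $d+2$ with $O(n)$ additional gates. By Boppana's theorem \cite{Boppana}, a circuit of depth $d+2$ and size $s$ has average sensitivity $O(\log s)^{d+1}$, which here is $O(n^{1/6})$. Applying the noise one coordinate at a time shows that the bit changes with probability $O(\rho n^{1/6})=o(1)$.
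\end{proof}

We also justify the classical upper bound stated in the main text. A linear right inverse of $x(\cdot)$ produces a seed $z^*$ with $x(z^*)=x$, using one layer of parity gates. The label $y^0(z^*)$ is valid, and each of its bits depends on at most $\Delta$ bits of $z^*$.

\section{Proof of Theorem 3}\label{sec:noise}

A location is a preparation, gate, idle step or measurement of the circuit in Lemma~\ref{lem:quantum}. The circuit has constant depth, and its gates act on at most two qubits. Each check reads $O_\epsilon(1)$ label bits, so its backward light cone contains $O_\epsilon(1)$ locations. Conversely, each location lies in the light cones of $O_\epsilon(1)$ checks.

Operations outside the backward light cone of a check do not affect the joint distribution of the label bits that it reads. This remains true if they act jointly on several faulty locations and on an environment. So a check whose light cone contains no fault is satisfied with certainty.

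Under depolarizing noise, a given light cone contains a fault with probability $O_\epsilon(p)$. This proves the first claim. A set of $pn$ locations meets the light cones of $O_\epsilon(pn)$ checks, and there are $\Omega(n)$ checks in total. This proves the second claim.

\section{Existence of Suitable Codes}\label{sec:codes}

We quote two facts without reproving them. The first gives (C1)--(C3). The second is needed only for (C4).

\begin{fact}[Ref.~\cite{HZ}, Theorem 1.1 and Appendix K]\label{fact:HZ}
There is a family of binary CSS codes with $n\to\infty$, checks of bounded weight and boundedly many checks on each qubit, such that:
\begin{itemize}
\item both distances are $\Theta(n)$;
\item every attainable syndrome is produced by a Pauli error of weight at most a constant times the number of violated checks;
\item there are $\Theta(n)$ data qubits, whose labels are independent linear logical coordinates. For each data qubit, some product of single-qubit powers of $T$ preserves the code. It acts as $T$ on that qubit, as the identity on the other data qubits, and as a product of powers of $S$ and $Z$ on the auxiliary logical qubits, in a relabeled computational basis.
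\end{itemize}
\end{fact}

The first two items give (C1) and (C2). For (C3), let $\bigotimes_jT^{a_j}$ be the gate for data qubit $i$. Define $F(u)=\sum_ja_ju_j\bmod8$ for $u\in L$. The gate preserves the code, so $F(u+g)=F(u)$ for every row $g$ of $H$. In particular $F(g)=0$. From
\begin{align}
F(u+g)=F(u)+F(g)-2\sum_ja_ju_jg_j
\end{align}
we deduce that $\sum_ja_ju_jg_j$ is even for all $u\in L$. Thus $\bar a=a\bmod2$ belongs to $G$. The auxiliary phases are powers of the imaginary unit, so $F(u)\bmod2=\bar a\cdot u$ is the label of data qubit $i$. These labels are linearly independent functionals on $L$. The corresponding vectors $\bar a$ are therefore independent modulo $L^\perp$, which proves (C3).

For (C4) we need the structure of these codes. A sheaf $\mathcal F$ on a cubical complex $X$ assigns a vector space to each face, together with compatible maps to the spaces of larger faces. It defines cochain spaces $C^j(\mathcal F)$ with coboundary $\delta$, and dual chain spaces $C_j(\mathcal F)$ with boundary $\partial$. In the rest of this section, $|\cdot|$ counts the faces on which a chain or cochain is nonzero. The \emph{star} of a face $v$ is the set of faces that contain it. We write $\delta_v$ for the coboundary within this star, and $u_v$ for the restriction of a cochain $u$ to it.

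\begin{fact}[Ref.~\cite{HZ}, Secs. 1.3 and 5--7 and Appendix I; Ref.~\cite{GJ}, Secs. 4, 6, 9, 11 and 13]\label{fact:GJ}
Each code in Fact~\ref{fact:HZ} is obtained from the degree-two code of a sheaf $\mathcal F$ by appending qubits that store parities of the original qubits. We absorb repeated copies of the sheaf into $\mathcal F$. The $X$-checks are indexed by a binary basis of $C^1(\mathcal F)$. The sheaf has characteristic two and stalks of bounded size, and it lives on a cubical complex $X$ of dimension $t=6$ with $|X|=\Theta(n)$ faces. The complex has the following properties.
\begin{itemize}
\item[(X1)] For each direction $i$ missing from a face, the face lies in $d_i$ faces obtained by adding that direction. The $d_i$ are constants with $d_1\leq\dots\leq d_t\leq\tau d_1$. A choice of one such face in each of several missing directions spans a unique face.
\item[(X2)] Fix a set of directions and a further direction $i$. Join two faces with the given directions by an edge for each face in which they are opposite in direction $i$. Every component of this $d_i$-regular bipartite graph has $\Omega(|X|)$ vertices, and its eigenvalues other than $\pm d_i$ are at most $\lambda d_i$ in absolute value.
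\end{itemize}
The sheaf $\mathcal F$ has a filtration of bounded length whose successive quotients are tensor sheaves with Reed--Solomon local codes, in the sense of Ref.~\cite{GJ}. Such a sheaf $\mathcal E$, and the sheaf $\mathcal E^\perp$ with the dual local codes, have the following properties.
\begin{itemize}
\item[(F1)] For every face $v$ and every cochain $u$ of $\mathcal E^\perp$ of degree less than $t$ on the star of $v$, we have $|\delta_vu|\geq\kappa_0d_1\min_w|u+\delta_vw|$.
\item[(F2)] There are chain maps $\phi:C_j(\mathcal E)\to C^{t-j}(\mathcal E^\perp)$ and $\phi':C^{t-j}(\mathcal E^\perp)\to C_j(\mathcal E)$, and a homotopy $\Theta$ with $\phi'\phi+\mathrm{id}=\partial\Theta+\Theta\partial$. Each of these maps increases weights by at most a constant factor.
\end{itemize}
The constants $\tau$ and $\kappa_0>0$ are fixed before the degrees $d_i$, and $\lambda$ can be made arbitrarily small by taking the degrees large.
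\end{fact}

We take the degrees large enough that $t\tau\lambda<\kappa_0$. The code distance in Ref.~\cite{GJ} is derived from an estimate for exact cycles, whereas (C4) concerns approximate cycles in the lowest positive degree. We obtain it by adding a source term to the local-minimality argument of Refs.~\cite{EK,DLV,GJ}.

\begin{lemma}\label{lem:cochain}
Every $u\in C^{t-1}(\mathcal E^\perp)$ with $|u|\leq c|X|$ can be written as $u=\delta w+u'$, with $|w|\leq C|u|$ and $|u'|\leq C|\delta u|$.
\end{lemma}

\begin{proof}
As long as the weight can be lowered by adding the coboundary of a cochain supported on one star, do so. There are at most $|u|$ such steps, and each uses boundedly many faces. We obtain $u=\delta w+u'$ with $|w|\leq C|u|$ and $|u'|\leq|u|$. The cochain $u'$ is locally minimal, so (F1) gives $|\delta_vu'_v|\geq\kappa_0d_1|u'_v|$ for every face $v$ of dimension less than $t$.

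Let $U$ be a $t$-face containing $v$ on which $\delta_vu'_v$ is nonzero. Either $\delta u'$ is nonzero on $U$, or $u'$ is nonzero on a facet $U'$ of $U$ that does not contain $v$. In the second case, $U'$ is obtained by fixing some direction $i$.
\begin{itemize}
\item If $i$ is not a direction of $v$, then $U'$ contains the face $v'$ of $U$ that is opposite to $v$ in direction $i$. By (X1), $U$ is determined by $U'$ and the face joining $v$ to $v'$.
\item If $i$ is a direction of $v$, then $U'$ contains a facet $v^-$ of $v$. By (X1), $U$ is determined by $U'$, $v^-$ and $v$.
\end{itemize}
Counting the faces $U$ gives
\begin{align}\label{eq:rec}
\kappa_0d_1|u'_v|\leq|(\delta u')_v|+\sum_{v'\sim v}|u'_{v'}|+\sum_{v^-}|u'_{v^-}|,
\end{align}
where $v'\sim v$ ranges over the edges at $v$ in the graphs of (X2), and $v^-$ ranges over the facets of $v$.

Let $a_j$ be the vector with entries $|u'_v|$, indexed by the $j$-faces, and put $a_{-1}=0$. Stars have bounded size, so $\|a_j\|_1\leq C|u'|$. We take Euclidean norms in Eq.~\eqref{eq:rec}. The first term on the right has norm at most $C\sqrt{|\delta u'|}$, and the third has norm at most $C\|a_{j-1}\|_2$. For the second term, split $a_j$ on each component in (X2) into its projection on the eigenvalues $\pm d_i$ and the remainder. This bounds its norm by
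\begin{align}
t\lambda d_t\|a_j\|_2+C\|a_j\|_1/\sqrt{|X|}.
\end{align}
Since $t\lambda d_t<\kappa_0d_1$, we obtain
\begin{align}
\|a_j\|_2\leq C\Big(\sqrt{|\delta u'|}+\|a_{j-1}\|_2+|u'|/\sqrt{|X|}\Big),\qquad0\leq j\leq t-1 .
\end{align}
Finally, $\|a_{t-1}\|_2=\sqrt{|u'|}$. Induction on $j$ therefore gives $\sqrt{|u'|}\leq C\sqrt{|\delta u'|}+C|u'|/\sqrt{|X|}$. If $|u'|\leq c|X|$ with $c$ small enough, the last term can be absorbed into the left side. As $\delta u'=\delta u$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:chain}
Every $\sigma\in C_1(\mathcal F)$ with $|\sigma|\leq c|X|$ can be written as $\sigma=\partial w+\sigma'$, with $|w|\leq C|\sigma|$ and $|\sigma'|\leq C|\partial\sigma|$.
\end{lemma}

\begin{proof}
We first prove the statement for a tensor sheaf $\mathcal E$. Lemma~\ref{lem:cochain} gives $\phi\sigma=\delta w_0+u'$, with $|w_0|\leq C|\sigma|$ and $|u'|\leq C|\phi\partial\sigma|\leq C|\partial\sigma|$. By (F2),
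\begin{align}
\sigma=\partial(\phi'w_0+\Theta\sigma)+(\phi'u'+\Theta\partial\sigma),
\end{align}
and the two brackets obey the required bounds.

The statement also passes to extensions. Let $0\to K'\to K\to K''\to0$ be an exact sequence of chain complexes induced by maps of stalks, and suppose that the statement holds for $K'$ and $K''$. Write the image of $\sigma\in K_1$ as $\partial w''+\sigma''$, with the stated bounds. Lift $w''$ and $\sigma''$ face by face to chains $\tilde w$ and $\tilde\sigma$ of $K$ with the same supports. The chain $\sigma_1=\sigma+\partial\tilde w+\tilde\sigma$ lies in $K'$. It satisfies $|\sigma_1|\leq C|\sigma|$ and $|\partial\sigma_1|\leq C|\partial\sigma|$. After decreasing $c$, we may apply the statement for $K'$ to $\sigma_1$ and add the two decompositions.

The filtration of $\mathcal F$ has bounded length, so induction completes the proof.
\end{proof}

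\begin{proof}[Proof of Proposition~\ref{prop:exist}]
It remains to prove (C4). Identify $\F^m$ with $C_1(\mathcal F)$. Appending parity qubits does not change the linear relations among the $X$-checks, which are the $1$-cocycles. Hence $\im H=\partial C_2(\mathcal F)$. Let $A$ be the binary matrix of $\partial:C_1(\mathcal F)\to C_0(\mathcal F)$. It has $\Theta(n)$ rows, its rows and columns have bounded weight, and $AH=0$. Binary weight and face weight agree up to constant factors, so Lemma~\ref{lem:chain} gives (C4).
\end{proof}

\end{document}
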